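\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\fh{\widehat f}

\title{Short Proofs for Learning with Non-Convex Truncated Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating a loss function limits the influence of abnormal observations. \citet{xu} supported this practice with an excess risk bound, whose proof combines Bernstein's inequality with Talagrand's theorem on processes with mixed tails. In this paper, we prove that bound from the definitions in less than a page, with explicit constants and half the bias term. The proof keeps Talagrand's telescoping sum, but its probabilistic part consists only of the inequality $e^{-x}\le 1-x+x^2$ for $|x|\le1$ and one use of Markov's inequality. We also give self-contained proofs of their other two theorems. For approximate stationary points of the truncated square loss, a single net of the sphere replaces restricted strong convexity and yields a sharper error bound.
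\end{abstract}

\section{Introduction}
Supervised learning starts from independent copies $Z_1,\dots,Z_n$ of an input--output pair $Z=(X,Y)$ whose law is unknown. A hypothesis $h$ and a non-negative loss $\ell$ define a function $f(Z)=\ell(h(X),Y)$, and these functions form a class $\F$. The learner competes with a minimizer $f^*\in\F$ of the risk $Pf=\E f(Z)$. When $Y$ is heavy-tailed, a few observations can dominate the empirical risk $P_nf=\frac1n\sum_i f(Z_i)$. One remedy is to apply a concave truncation function $\phi_\alpha$ and compute
\begin{align}\label{eq:erm}
\fh\in\arg\min_{f\in\F}\frac1n\sum_{i=1}^n\phi_\alpha(f(Z_i)).
\end{align}
The main theorem of \citet[Theorem 1]{xu} states that, under a second moment assumption, with probability at least $1-\delta$,
\begin{align}\label{eq:source}
P\fh-Pf^*\le C\beta(\F,\alpha)\log(1/\delta)\left(\frac{\gamma_2(\F,d_e)}{\sqrt n}+\frac{\gamma_1(\F,d_m)}{n}\right)+\frac{2M\sigma^2}{\alpha}.
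\end{align}
The notation is recalled in Section~\ref{sec:main}. The same paper gives a variant for the empirical metric, and an error bound for the approximate stationary points that stochastic gradient descent (SGD) finds. Each of the three proofs imports its hardest step from a general theorem. We show that these imports can be avoided. Our contributions are as follows.
\begin{itemize}
\item We give a short proof of (\ref{eq:source}) with $C=10$ (Theorem~\ref{thm:main}). It invokes no concentration, maximal or chaining theorem, and it needs no reduction to finite classes. The whole argument is in Appendices~\ref{app:phi} and~\ref{app:main}. Regrouping one sum also separates the confidence level from the complexity terms (Corollary~\ref{cor:tail}).
\item We prove the bound for the empirical metric using the same telescoping sum (Theorem~\ref{thm:emp}).
\item We bound the error of approximate stationary points by a different method from the original one (Theorem~\ref{thm:stat}). It removes a factor $\sqrt{\log d}$, an additive term and the condition on the sample size.
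\end{itemize}

\section{Related Work}
The proof of (\ref{eq:source}) by \citet{xu} follows \citet{bjl}. Bernstein's inequality shows that the increments of the empirical process have mixed sub-Gaussian and sub-exponential tails. The two-metric chaining theorem \citep[Theorem 1.2.7]{tal} then bounds the supremum. That theorem is proved by merging two sequences of partitions into one admissible sequence, telescoping along it, and taking a union bound over the increments, which are called links. This is the simplest earlier proof that we know.

Several authors have reorganized this argument. \citet[Theorem 3.5]{dirksen} obtains sharper tails by starting the chain at a later level and passing through moments. \citet{vdgl} chain along a tree and normalize each link by an Orlicz norm, which they estimate with Bernstein's inequality. \citet{bahmani} applies Chernoff's bound to each link. His result uses a functional built from rate functions, which must still be compared with $\gamma_2$ and $\gamma_1$ to reach (\ref{eq:source}). \citet{ab} combine chaining with PAC-Bayesian bounds, and \citet{hsl} give pointwise versions of the mixed-tail theorem.

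Our proof of Theorem~\ref{thm:main} is a reduction of this line of argument, and we claim no new chaining principle. Intersecting the partitions and telescoping are due to Talagrand. Controlling all increments by one integrable random variable goes back to \citet{grr}, and a quadratic bound on the exponential is the usual first step towards Bernstein's inequality. The saving is that each link is needed at only one scale. After a suitable rescaling, a single value of its moment generating function suffices. Hence no tail bound for increments has to be derived, optimized or inverted.

For stationary points, \citet{xu} rely on the local restricted strong convexity established by \citet{loh}. Such conditions are usually verified with Lipschitz cutoffs, bounded differences and Gaussian comparison \citep{lw}. Another approach proves uniform convergence of the gradient over the parameter set \citep{mbm,fss}. In contrast, we minimize each summand over the distance to the true parameter before taking expectations. Only a direction then remains, and the textbook net argument for sample covariance matrices \citep{ver} applies.

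\section{Guarantees for Learning with Truncated Losses}\label{sec:main}
\subsection{Preliminaries and Notations}
For a function $g$, write $\|g\|_2=(Pg^2)^{1/2}$ and $\|g\|_\infty=\sup_z|g(z)|$. We use three pseudo-metrics on $\F$:
\[
d_m(f,f')=\|f-f'\|_\infty,\qquad d_e(f,f')=\|f-f'\|_2,\qquad d_s(f,f')=\big(P_n(f-f')^2\big)^{1/2}.
\]
The diameter of $A\subseteq\F$ under $D$ is $\Delta(A,D)$. A nested sequence $(\A_k)_{k\ge0}$ of partitions of $\F$ is \emph{admissible} if $\A_0=\{\F\}$ and $\#\A_k\le2^{2^k}$. With $A_k(f)$ the member of $\A_k$ containing $f$, set
\[
\gamma_p(\F,D)=\inf_{(\A_k)\text{ admissible}}\ \sup_{f\in\F}\ \sum_{k\ge0}2^{k/p}\Delta(A_k(f),D).
\]
We assume that $f^*$ and $\fh$ exist, that the random quantities below are measurable, and that the complexity terms in each statement are finite. Throughout, $\delta\in(0,1)$.

\begin{definition}[\citealp{xu}]\label{def:phi}
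Smooth maps $\phi_\alpha:\R_+\to\R_+$, indexed by $\alpha>0$, are \textbf{truncation functions} if (i) $\phi_\alpha'$ is non-increasing, equals $1$ at the origin and tends to $0$ at infinity; (ii) $\phi'_\alpha(x)$ is non-decreasing in $\alpha$; (iii) $|\phi_\alpha(x)-x|\le Mx^2/\alpha$ for a constant $M$.
\end{definition}
An example is $\phi_\alpha(x)=\alpha\log(1+x/\alpha)$. The factor $\beta(\F,\alpha)$ is the one used in the proof of \citet{xu}:
\[
\beta(\F,\alpha)=\sup_{f\in\F}\sup_z\phi_\alpha'(f(z)).
\]
It is at most $1$ and is non-decreasing in $\alpha$.

\subsection{Excess Risk Bounds}
The following moment condition is the only distributional assumption in this subsection.
\begin{ass}\label{ass:1}
For some $\sigma>0$, every $f\in\F$ satisfies $Pf^2\le\sigma^2$.
\end{ass}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:1} hold and let $\phi_\alpha$ be a truncation function, with $\alpha>0$ arbitrary. With probability at least $1-\delta$,
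\[
P\fh-Pf^*\le\beta(\F,\alpha)\big(6+\log(1/\delta)\big)\left(\frac{\gamma_2(\F,d_e)}{\sqrt n}+\frac{\gamma_1(\F,d_m)}{n}\right)+\frac{M\sigma^2}{\alpha}.
\]
In particular, (\ref{eq:source}) holds with $C=10$ for $\delta\le1/2$. It holds for all $\delta\in(0,1)$ with $\log(2/\delta)$ in place of $\log(1/\delta)$.
\end{thm}

\noindent{\bf Remark.} The form with $\log(2/\delta)$ is the one that \citet{xu} actually derive. Their printed statement does not restrict $\delta$, and their definition allows two sets in $\A_0$, whereas we use Talagrand's convention $\A_0=\{\F\}$. Both corrections are necessary. Let $n=1$, let $Z$ be uniform on $\{1,2\}$, and take $\phi_\alpha(x)=\alpha\log(1+x/\alpha)$, $f^*\equiv1$ and $f^{(j)}=4\cdot\mathbf 1\{Z=j\}$. For $\F=\{f^*,f^{(1)},f^{(2)}\}$ the excess risk is always $1$, but the right side of (\ref{eq:source}) tends to $0$ as $\delta\to1$ and $\alpha\to\infty$. For $\F=\{f^*,f^{(1)}\}$ the excess risk is $1$ with probability $1/2$, but allowing two sets in $\A_0$ would make both functionals vanish.

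\medskip
The short proof also gives the sharper dependence on $\delta$ known from \citet{dirksen}.
\begin{cor}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, put $u=\log(e/\delta)$. With probability at least $1-\delta$,
\[
P\fh-Pf^*\le8\beta(\F,\alpha)\left(\frac{\gamma_2(\F,d_e)+\sqrt u\,\Delta(\F,d_e)}{\sqrt n}+\frac{\gamma_1(\F,d_m)+u\,\Delta(\F,d_m)}{n}\right)+\frac{M\sigma^2}{\alpha}.
\]
\end{cor}

For the square loss with unbounded outputs, $d_m$ is typically infinite. The next result covers that case and implies Theorem 3 of \citet{xu}.
\begin{thm}\label{thm:emp}
Let Assumption~\ref{ass:1} hold, let $\phi_\alpha$ be a truncation function, and suppose that $\Pr(\gamma_2(\F,d_s)>\Gamma_\delta)\le\delta/8$. With probability at least $1-\delta$,
\[
P\fh-Pf^*\le5\beta(\F,\alpha)\max\big(\Gamma_\delta,\Delta(\F,d_e)\big)\sqrt{\frac{\log(8/\delta)}{n}}+\frac{M\sigma^2}{\alpha}.
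\]
\end{thm}

\subsection{Statistical Error of Stationary Points for a Linear Model}
Problem (\ref{eq:erm}) is non-convex, so SGD may only reach a point with a small gradient. To study such points, let $y_i=\w_*^\top\x_i+\varepsilon_i$, where the pairs $(\x_i,\varepsilon_i)\in\R^d\times\R$ are i.i.d.\ and $\varepsilon_i$ is independent of $\x_i$. Consider
\[
F_\alpha(\w)=\frac1{2n}\sum_{i=1}^n\phi_\alpha\big((\w^\top\x_i-y_i)^2\big),\qquad\phi_\alpha(x)=\alpha\log(1+x/\alpha).
\]
We write $\|\cdot\|$ for the Euclidean and operator norms. As in \citet{loh}, the inputs are centered and sub-Gaussian: $\E e^{\bv^\top\x_i}\le e^{\sigma_x^2\|\bv\|^2/2}$ for all $\bv$. Let $\lambda>0$ be the smallest eigenvalue of their covariance matrix, and put $\kappa=\sigma_x^2/\lambda\ge1$.

\begin{thm}\label{thm:stat}
Let $r>0$ and $0<T\le\sqrt\alpha/2$ satisfy
\begin{align}\label{eq:noise}
\sigma_x^2\left(\Pr(\varepsilon_i^2\ge T^2/4)^{1/2}+\exp\Big(-\frac{T^2}{16\sigma_x^2r^2}\Big)\right)\le\frac{\lambda}{20},
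\end{align}
and put $H=d\log(120\kappa)+\log(3/\delta)$. With probability at least $1-\delta$, every $\w$ with $\|\w-\w_*\|\le r$ satisfies
\[
\|\w-\w_*\|\le\frac{10}{\lambda}\left(\sigma_x\sqrt{\frac{\alpha H}{n}}+\|\nabla F_\alpha(\w)\|\right).
\]
\end{thm}

\noindent{\bf Remark.} Condition (\ref{eq:noise}) is the noise condition of \citet[Theorem 4]{xu}, with their unspecified constants set to $c=1$ and $c'=1/8$. Take $\delta=1/d$ for $d\ge2$ and, as they do, treat $\sigma_x$ and $\lambda$ as constants. A point of the ball with gradient norm at most $\epsilon$ then has error $O(\sqrt{\alpha d/n}+\epsilon)$ for every $n$. This implies their bound $O\big(\sqrt{\alpha d\log d/n}+T^2d\log d/(nr)+\epsilon\big)$, which assumes $n\ge\Omega(d\log d)$.

\section{Conclusions}
We have given self-contained proofs of the three statistical theorems of \citet{xu}, with explicit constants. The main excess risk bound needs one telescoping sum and one use of Markov's inequality. The bound for stationary points needs one net of the sphere. That bound is local, and we have not addressed when SGD stays within distance $r$ of $\w_*$.

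\appendix
\section{Properties of truncation functions}\label{app:phi}
Write $\phi=\phi_\alpha$, $\beta=\beta(\F,\alpha)$ and $L_f=\phi(f)-\phi(f^*)$. Since $\phi'$ is non-negative and non-increasing, $0\le\phi(y)-\phi(x)\le\phi'(x)(y-x)$ for $x\le y$. Hence, pointwise,
\begin{align}\label{eq:lip}
|\phi(f)-\phi(f')|\le\beta|f-f'|\qquad(f,f'\in\F).
\end{align}
Definition~\ref{def:phi} also gives $\phi(0)=0$ and $\phi'\le1$, so $x-Mx^2/\alpha\le\phi(x)\le x$. Apply the lower bound to $\fh$ and the upper bound to $f^*$. With Assumption~\ref{ass:1} and (\ref{eq:erm}), we obtain
\begin{align}\label{eq:bias}
P\fh-Pf^*\le PL_{\fh}+\frac{M\sigma^2}{\alpha}\qquad\text{and}\qquad P_nL_{\fh}\le0.
\end{align}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a bounded function $g$, put $\|g\|_{(k)}=\sqrt{2^k/n}\,\|g\|_2+(2^k/n)\|g\|_\infty$. The only probabilistic step is the next lemma, which is proved in Section~\ref{app:lem}.
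\begin{lemma}\label{lem:one}
For each $k\ge1$, let $\G_k$ be a fixed set of at most $4^{2^k}$ bounded functions. With probability at least $1-\delta$,
\[
(P-P_n)g\le\big(3+2^{-k}\log(1/\delta)\big)\|g\|_{(k)}\qquad\text{for all }k\ge1\text{ and }g\in\G_k.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a>\gamma_2(\F,d_e)$ and $b>\gamma_1(\F,d_m)$. Take admissible sequences $(\A_k)$ and $(\B_k)$ such that, for all $f\in\F$,
\[
\sum_{k\ge0}2^{k/2}\Delta(A_k(f),d_e)\le a,\qquad\sum_{k\ge0}2^k\Delta(B_k(f),d_m)\le b.
\]
Choose one function from each non-empty set $A\cap B$ with $A\in\A_k$ and $B\in\B_k$, choosing $f^*$ when $k=0$. Let $f_k$ be the function chosen from $A_k(f)\cap B_k(f)$, and define the links $g_k=\phi(f_k)-\phi(f_{k-1})$.

The partitions are nested, so the pair $(A_k(f),B_k(f))$ determines $g_k$. As $f$ varies, $g_k$ therefore ranges over a set $\G_k$ of at most $4^{2^k}$ functions. Both $f_k$ and $f_{k-1}$ lie in $A_{k-1}(f)\cap B_{k-1}(f)$, so (\ref{eq:lip}) gives
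\begin{align}\label{eq:length}
\sum_{k\ge1}\|g_k\|_{(k)}\le2\beta\left(\frac a{\sqrt n}+\frac bn\right).
\end{align}
Since $d_m(f,f_k)\le2^{-k}b$, the series $\sum_{k\ge1}g_k$ converges uniformly to $L_f$. On the event of Lemma~\ref{lem:one}, every $f\in\F$ thus satisfies
\[
(P-P_n)L_f=\sum_{k\ge1}(P-P_n)g_k\le\beta\big(6+\log(1/\delta)\big)\left(\frac a{\sqrt n}+\frac bn\right).
\]
Take $f=\fh$ and apply (\ref{eq:bias}). The distribution function of the excess risk is right-continuous, so we may let $a\downarrow\gamma_2(\F,d_e)$ and $b\downarrow\gamma_1(\F,d_m)$. The last two assertions follow from $6\le9\log2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:lem}
\begin{proof}
We may discard $g=0$. For $g\in\G_k$, put $\tilde g=2^kg/(n\|g\|_{(k)})$, so that $|\tilde g|\le1$ and $nP\tilde g^2\le2^k$. Independence, the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$, and $1+x\le e^x$ give
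\[
\E e^{n(P-P_n)\tilde g}=\big(e^{P\tilde g}Pe^{-\tilde g}\big)^n\le\big(e^{P\tilde g}(1-P\tilde g+P\tilde g^2)\big)^n\le e^{nP\tilde g^2}\le e^{2^k}.
\]
Since $(4/e^2)^2<1/3$, the random variable
\[
W=\sum_{k\ge1}\sum_{g\in\G_k}\exp\big(n(P-P_n)\tilde g-3\cdot2^k\big)
\]
has $\E W\le\sum_{k\ge1}(4/e^2)^{2^k}<1$. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. On this event every term of $W$ is at most $1/\delta$, and taking logarithms gives the claim.
\end{proof}

\section{Proof of Corollary~\ref{cor:tail}}
\begin{proof}
Following \citet{dirksen}, we start the chain at a later level. Choose $m\ge1$ with $u<2^m\le2u$. In the proof of Theorem~\ref{thm:main}, replace $g_1,\dots,g_m$ by their sum $\phi(f_m)-\phi(f^*)$, placed at level $m$. This link takes at most $4^{2^m}$ values, and by (\ref{eq:lip}),
\[
\|\phi(f_m)-\phi(f^*)\|_{(m)}\le2\beta\left(\sqrt{u/n}\,\Delta(\F,d_e)+(u/n)\Delta(\F,d_m)\right).
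\]
The remaining links obey (\ref{eq:length}). For $k\ge m$, the factor in Lemma~\ref{lem:one} is at most $4$. We sum over the links and conclude as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:emp}}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the data. Put
\[
R=\sup_{f\in\F}\frac1n\sum_{i=1}^n\xi_iL_f(Z_i),\qquad t=2\beta\Gamma_\delta\sqrt{\frac{\log(8/\delta)}n},\qquad s=\beta\Delta(\F,d_e)\sqrt{\frac2n}.
\]
\begin{lemma}\label{lem:rad}
In the setting of Theorem~\ref{thm:emp}, $\Pr(R>t)\le\delta/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
We use the second-sample argument of \citet{vc}. Let $P_n'$ be the empirical measure of an independent sample $Z_1',\dots,Z_n'$. Given the first sample, $P_n'L_{\fh}$ has variance at most $s^2/2$ by (\ref{eq:lip}). By Chebyshev's inequality, it is at least $PL_{\fh}-s$ with conditional probability at least $1/2$. Since $P_nL_{\fh}\le0$,
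\[
\Pr(PL_{\fh}>2t+s)\le2\Pr\Big(\sup_{f\in\F}(P_n'-P_n)L_f>2t\Big).
\]
Swapping $Z_i$ and $Z_i'$ whenever $\xi_i=-1$ preserves the law of the supremum. After the swap, the supremum is at most a sum of two variables distributed as $R$. The right side is therefore at most $4\Pr(R>t)\le\delta$. Now apply (\ref{eq:bias}) and use $2<\log(8/\delta)$ to bound $2t+s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rad}}
\begin{proof}
Condition on a sample with $\gamma_2(\F,d_s)\le\Gamma_\delta$; the other samples have probability at most $\delta/8$. Fix $a>\Gamma_\delta$ and an admissible sequence with $\sum_k2^{k/2}\Delta(A_k(f),d_s)\le a$ for all $f$. Form the links $g_k$ as in Appendix~\ref{app:main}, using this sequence alone. There are at most $2^{2^k}$ links at level $k$. Moreover $\sum_kg_k=L_f$ at every sample point, because $d_s(f,f_k)\to0$.

For fixed $g$ and $v>0$, the bound $\cosh x\le e^{x^2/2}$ and Markov's inequality give
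\[
\frac1n\sum_i\xi_ig(Z_i)\le\sqrt{2vP_ng^2/n}
\]
with probability at least $1-e^{-v}$. Use $v=2^k\log(8/\delta)$ for each link of level $k$. The total failure probability is at most $\sum_{k\ge1}(\delta/4)^{2^k}\le\delta/8$. By (\ref{eq:lip}), $(P_ng_k^2)^{1/2}\le\beta\Delta(A_{k-1}(f),d_s)$. Outside the failure event, summing over $k$ gives $R\le2\beta a\sqrt{\log(8/\delta)/n}$. Let $a\downarrow\Gamma_\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}
Put $\psi(t)=t/(1+t^2/\alpha)$, so that $\nabla F_\alpha(\w)=\frac1n\sum_i\psi(\w^\top\x_i-y_i)\x_i$. We have $|\psi|\le\sqrt\alpha/2$. The derivative $\psi'(t)=(1-t^2/\alpha)/(1+t^2/\alpha)^2$ lies in $[-1/8,1]$, and it is at least $12/25$ for $|t|\le T$. For $s\in\R$ and a unit vector $\bu$, define
\[
q_i(s)=\inf_{0<\rho\le r}s\,\frac{\psi(\rho s-\varepsilon_i)-\psi(-\varepsilon_i)}{\rho},\qquad Q(\bu)=\frac1n\sum_{i=1}^nq_i(\bu^\top\x_i).
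\]
\begin{lemma}\label{lem:net}
In the setting of Theorem~\ref{thm:stat}, let $n\ge6400\kappa^2H$. With probability at least $1-\delta$, we have $Q(\bu)\ge\lambda/10$ for all unit vectors $\bu$, and $\|\nabla F_\alpha(\w_*)\|\le\sigma_x\sqrt{\alpha H/n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
The exponential in (\ref{eq:noise}) is at most $1/20$, so $T\ge4\sigma_xr$ and $\sqrt\alpha\ge8\sigma_xr$. If $n<6400\kappa^2H$, the claimed bound exceeds $\sqrt\alpha/(8\sigma_x)\ge r$, and there is nothing to prove. Otherwise, write any $\w\ne\w_*$ in the ball as $\w_*+\rho\bu$ with $\|\bu\|=1$ and $0<\rho\le r$. On the event of Lemma~\ref{lem:net},
\[
\frac{\lambda\rho}{10}\le\rho Q(\bu)\le\bu^\top\big(\nabla F_\alpha(\w)-\nabla F_\alpha(\w_*)\big)\le\|\nabla F_\alpha(\w)\|+\sigma_x\sqrt{\frac{\alpha H}n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}
\begin{proof}
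By the mean value theorem, $-s^2/8\le q_i(s)\le s^2$, and $q_i(s)\ge12s^2/25$ whenever $|\varepsilon_i|\le T/2$ and $r|s|\le T/2$. For each $\rho$, the fraction in the definition of $q_i$ is $1$-Lipschitz in $s$ and vanishes at $s=0$. Multiplying by $s$ and taking the infimum gives
\begin{align}\label{eq:q}
|q_i(s)-q_i(s')|\le|s-s'|\,(|s|+|s'|).
\end{align}

\emph{One direction.} Fix a unit vector $\bu$ and put $s_i=\bu^\top\x_i$. Then $\lambda\le\E s_i^2\le\sigma_x^2$ and $\Pr(|s_i|>t)\le2e^{-t^2/(2\sigma_x^2)}$. Integrating the tail gives $\E s_i^{2k}\le2\,k!\,(2\sigma_x^2)^k$. Let $B$ be the event that $|\varepsilon_1|>T/2$ or $r|s_1|>T/2$. By the Cauchy--Schwarz inequality and (\ref{eq:noise}),
\[
\E[s_1^2\mathbf 1_B]\le4\sigma_x^2\Pr(B)^{1/2}\le\frac{\sqrt2\,\lambda}5,
\qquad\text{so}\qquad
\E Q(\bu)\ge\frac{12\lambda}{25}-\Big(\frac{12}{25}+\frac18\Big)\frac{\sqrt2\,\lambda}5\ge\frac{3\lambda}{10}.
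\]
Let $V_i$ denote either $s_i^2$ or $-q_i(s_i)$. In both cases $|V_i|\le s_i^2$, so for $0\le\theta\le1/(4\sigma_x^2)$,
\[
\E e^{\theta V_i}\le1+\theta\E V_i+2\sum_{k\ge2}(2\sigma_x^2\theta)^k\le\exp\big(\theta\E V_i+16\sigma_x^4\theta^2\big).
\]
Markov's inequality with $\theta=\lambda/(320\sigma_x^4)$ shows that $\frac1n\sum_iV_i>\E V_1+\lambda/10$ has probability at most $e^{-n/(6400\kappa^2)}\le e^{-H}$.

Next, $\bu^\top\nabla F_\alpha(\w_*)=\frac1n\sum_i\psi(-\varepsilon_i)s_i$. Conditioning on the noise bounds its moment generating function by $\exp(\theta^2\alpha\sigma_x^2/(8n))$ for all $\theta$. Writing $S=\frac1n\sum_i\x_i\x_i^\top$, we conclude that with probability at least $1-3e^{-H}$,
\begin{align}\label{eq:three}
Q(\bu)\ge\frac\lambda5,\qquad\bu^\top S\bu\le\frac{11}{10}\sigma_x^2,\qquad\bu^\top\nabla F_\alpha(\w_*)\le\sigma_x\sqrt{\frac{\alpha H}{2n}}.
\end{align}

\emph{All directions.} Let $\eta=1/(40\kappa)$ and let $\N$ be a maximal $\eta$-separated subset of the unit sphere. Every unit vector is within $\eta$ of $\N$, and comparing volumes gives $\#\N\le(1+2/\eta)^d\le(120\kappa)^d$. Thus (\ref{eq:three}) holds on all of $\N$ with probability at least $1-\delta$. On this event, approximating the maximizing directions by points of $\N$ gives
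\[
(1-2\eta)\|S\|\le\frac{11}{10}\sigma_x^2,\qquad(1-\eta)\|\nabla F_\alpha(\w_*)\|\le\sigma_x\sqrt{\frac{\alpha H}{2n}}.
\]
Since $\eta\le1/40$, we obtain the gradient bound and $\|S\|\le2\sigma_x^2$. Finally, for any unit vector $\bu$, take $\bu'\in\N$ within distance $\eta$. By (\ref{eq:q}) and the Cauchy--Schwarz inequality,
\[
Q(\bu)\ge Q(\bu')-2\eta\|S\|\ge\frac\lambda5-\frac\lambda{10}=\frac\lambda{10}.\qedhere
\]
\end{proof}

\end{document}
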